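# Exact statistical limits of spiked tensor models with arbitrary priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider detecting and estimating a rank-one spike in a symmetric Gaussian tensor of order $d$. Perry, Wein and Bandeira gave a sufficient condition on the prior under which both tasks are impossible. Exact detection thresholds have since been found for spherical and i.i.d. priors. We determine the thresholds for contiguity, strong detection, weak detection and weak recovery for every sequence of priors on the unit sphere and every order, even or odd. They follow from a non-asymptotic formula for the tensor log-likelihood ratio in terms of the log-likelihood ratio of a noisy observation of the spike itself. Its error depends on neither the dimension nor the prior. We also weaken the rate function condition of Perry, Wein and Bandeira to an explicit condition that is exact for the spherical prior at every order.

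## 1 Introduction

The spiked tensor model $T=\lambda x^{\otimes d}+W$ is the standard model for principal component analysis of higher-order data. The unit vector $x$ is drawn from a known prior and $W$ is Gaussian noise. For small $\lambda$ the spike usually cannot be seen by any procedure, and the problem is to find the point at which this changes.

The main theorem of Perry, Wein and Bandeira [PWB] bounds this point from below, using the large deviations of the overlap of two independent spikes. It covers a wide class of priors, but is in general not sharp at a fixed order. This leaves three questions.

- *Where are the thresholds for a general prior?*

  We give exact formulas, with no hypothesis on the prior. The tensor problem reduces to that of observing the vector $x$ in Gaussian noise.

- *When do detection and recovery become possible together?*

  For $d\ge3$, the local subgaussian condition of [PWB] is enough by itself to make the weak detection and weak recovery thresholds equal. Without it they can differ.

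- *Can the overlap rate function give a better bound?*

  It can. We replace the condition of [PWB] by a weaker one, which loses nothing for the spherical prior.

**Techniques and prior work.** For $d\ge3$, the exact detection threshold was found by Chen [Che] for the Rademacher prior, by Chen, Handschy and Lerman [CHL] for bounded i.i.d. entries, and by Jagannath, Lopatto and Miolane [JLM] for the spherical prior. Niles-Weed and Zadik [NZ] treated very sparse spikes, and El Alaoui, Krzakala and Jordan [EKJ] treated matrices with bounded i.i.d. priors.

A second line of work computes the expected log-likelihood ratio up to $o(n)$ [LMLKZ, BM, Mou]. The closest result to ours is that of Chen, Mourrat and Xia [CMX]; see also [RR]. It allows dependent coordinates and any finite rank, provided that the free energy concentrates and that the free energy of the vector observation has a $C^1$ limit. An error of $o(n)$ cannot decide contiguity. Indeed, Section 4.4 gives a prior for which strong detection is possible while the log-likelihood ratio is $o(n)$.

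Our formula is a pathwise version of the replica formula in these papers. After an arbitrarily small change in $\lambda$, it distinguishes bounded from diverging likelihood ratios. We take from Mourrat [Mou] the idea that the free energy solves a Hamilton–Jacobi equation, and we use the usual comparison argument for monotone schemes [BS]. The new step is to prove a finite difference form of the equation for the random log-likelihood ratio itself, by constructing estimators and tests. No concentration assumption is needed, and odd orders cause no extra difficulty.

### 1.1 Preliminaries

We use the normalization of [PWB]. The noise $W$ is the symmetrization of a tensor in $(\mathbb R^n)^{\otimes d}$ with i.i.d. $\mathcal N(0,2/n)$ entries. A *prior* $\mathcal X=(\mathcal X_n)$ is a sequence of laws on the unit spheres of $\mathbb R^n$. Let $P_n$ and $Q_n$ be the laws of $T$ and $W$, and let $L_n=dP_n/dQ_n$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $x'$ for an independent copy of $x$. The symbols $O_P$ and $o_P$ refer to the spiked model.

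*Strong detection* is possible if $\mathrm{TV}(P_n,Q_n)\to1$. *Weak detection* is impossible if $\mathrm{TV}(P_n,Q_n)\to0$. We call $P_n$ *contiguous* to $Q_n$ if $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$. Estimators $\hat x$ are unit vectors and may be randomized. *Weak recovery* is possible if $\mathbb E\langle x,\hat x\rangle^d\ge c>0$ for some estimator, and impossible if $\langle x,\hat x\rangle=o_P(1)$ for every estimator.

A prior has *rate at least $f$* if
$$\limsup_{n\to\infty}\tfrac1n\log\Pr[|\langle x,x'\rangle|\ge t]\le-f(t)\qquad\text{for all }t\in(0,1).$$
It is *locally subgaussian with constant $\sigma^2$* if for every $\sigma'>\sigma$ there are $C,t_0>0$ such that $\Pr[|\langle x,x'\rangle|\ge t]\le Ce^{-nt^2/(2\sigma'^2)}$ for $t\in[0,t_0]$.

The main theorem of [PWB] assumes a symmetric overlap, local subgaussianity (with $\lambda^*\le1/\sigma$ if $d=2$), and rate at least
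$$\frac{(\lambda^*)^2}{2}\,\frac{t^d}{1+t^d}.\tag{1}$$
It gives contiguity for $\lambda<\lambda^*$. For $d\ge3$ it also rules out weak detection and weak recovery in that range.

### 1.2 Summary of results

Let $Z$ and $z$ be standard Brownian motions in $(\mathbb R^n)^{\otimes d}$ and $\mathbb R^n$, independent of each other and of $x$. Put $Y_s=sx^{\otimes d}+Z_s$ and $y_r=rx+z_r$. The log-likelihood ratio of these observations against pure noise is
$$\ell(s,r)=\log\int\exp\Big(\langle Y_s,w^{\otimes d}\rangle-\frac s2|w|^{2d}+\langle y_r,w\rangle-\frac r2|w|^2\Big)\,\mathcal X_n(dw).$$
For $s=n\lambda^2/2$ we take $T$ to be the symmetrization of $\lambda Y_s/s$, so that $\log L_n=\ell(s,0)$. Define
$$S_n(\lambda)=\sup_{q\ge0}\Big\{\ell\Big(0,\frac{n\lambda^2}{2}\,d\,q^{d-1}\Big)-\frac{n\lambda^2}{4}(d-1)q^d\Big\}.$$
This random variable depends only on the vector observation $y$. It is nonnegative and nondecreasing in $\lambda$. With $\lambda$ ranging over $(0,\infty)$, $\sup\emptyset=0$ and $\inf\emptyset=\infty$, let
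$$\begin{aligned}\lambda_{\rm cont}&=\sup\{\lambda:S_n(\lambda)=O_P(1)\},\\ \lambda_{\rm det}&=\inf\{\lambda:S_n(\lambda)\to\infty\text{ in probability}\},\\ \lambda_{\rm rec}&=\sup\{\lambda:S_n(\lambda)=o_P(n)\}.\end{aligned}$$

**Theorem 1.1 (Arbitrary priors).** *Fix $d\ge2$, $\lambda>0$ and any prior.*

*(a) $P_n$ is contiguous to $Q_n$ if $\lambda<\lambda_{\rm cont}$, and is not if $\lambda>\lambda_{\rm cont}$.*

*(b) Strong detection is possible if $\lambda>\lambda_{\rm det}$, and is not if $\lambda<\lambda_{\rm det}$.*

*(c) Weak recovery is impossible if $\lambda<\lambda_{\rm rec}$, and is possible along a subsequence if $\lambda>\lambda_{\rm rec}$.*

*(d) For $\lambda\ne\lambda_{\rm cont}$, weak detection is impossible if and only if $\lambda<\lambda_{\rm cont}$ and $n\langle x,x'\rangle^d\to0$ in probability.*

*(e) Let the prior be locally subgaussian with constant $\sigma^2$. If $d\ge3$, then $\lambda_{\rm cont}=\lambda_{\rm rec}$, and weak detection is impossible below this value. If $d=2$, then $\lambda_{\rm cont}\ge\min(\lambda_{\rm rec},1/\sigma)$.*

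The subsequence in (c) is unavoidable, since the priors for different $n$ may be unrelated. We make no claim at the thresholds themselves.

The second result needs only the rate function. Define
$$\phi_t(u)=\frac u2+\frac12\log\Big(1-\frac u{1+t}\Big),$$
which increases for $u\in[0,t]$ and decreases for $u\in[t,1+t)$. Writing $\wedge$ for the minimum, set
$$g_\lambda(t)=\min\Big\{\frac{\lambda^2}{2}\frac{t^d}{1+t^d},\ \ \frac{\lambda^2}{4}t^d+\phi_t\Big(t\wedge\frac{\lambda^2d}{2}t^{d-1}(1-t)\Big)\Big\}.$$
This is continuous in $t\in[0,1]$ and nondecreasing in $\lambda$.

**Theorem 1.2 (Rate function criterion).** *Fix $d\ge2$. If the prior has rate at least $g_{\lambda^*}$, then $\lambda_{\rm rec}\ge\lambda^*$.*

Together with Theorem 1.1(c) and (e), this gives every conclusion of the main theorem of [PWB], with (1) replaced by the smaller function $g_{\lambda^*}$. For the spherical prior it gives the exact threshold of [JLM] for each $d$. At $d=3$ the bound rises from about $1.58$ to about $1.71$.

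Section 2 develops the tools and states the main comparison theorem. Sections 3 and 4 deduce Theorems 1.1 and 1.2 from it, and Section 5 proves it.

## 2 Likelihood ratio techniques

### 2.1 Contiguity and posterior samples

For any event $A$ and $a>0$ we have $P_n(A)\le P_n(L_n>a)+aQ_n(A)$ and $Q_n(L_n>a)\le1/a$. Hence contiguity is equivalent to $L_n=O_P(1)$, and strong detection is equivalent to $L_n\to\infty$ in $P_n$-probability.

Suppose we observe $U=\theta+\zeta$, where $\zeta$ is standard Gaussian and independent of $\theta$. Let $L$ be the likelihood ratio of $U$ against $\zeta$. Let $\hat\theta$ be a sample from the posterior and $\theta'$ an independent copy of $\theta$. By Bayes' rule, for $\Psi\ge0$,
$$\mathbb E[L\,\Psi(\theta,\hat\theta,U)]=\mathbb E\big[e^{\langle\zeta,\theta+\theta'\rangle-(|\theta|^2+|\theta'|^2)/2}\,\Psi(\theta,\theta',\zeta)\big].\tag{2}$$
In particular, with $\hat R=\langle\theta,\hat\theta\rangle$ and $R=\langle\theta,\theta'\rangle$,
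$$\mathbb E[L\,\mathbf 1_{\hat R\le C}]=\mathbb E[e^R\,\mathbf 1_{R\le C}].\tag{3}$$

### 2.2 Gaussian channels

A *channel* consists of a $\sigma$-field $\mathcal G$ of initial information, a bounded random vector $\theta$, and an observation $U_t=t\theta+N_t$. Here $N$ is a standard Brownian motion independent of $(\mathcal G,\theta)$. Let $\mathcal G_t$ be generated by $\mathcal G$ and the observation up to time $t$, and let $\nu$ be the law of $\theta$ given $\mathcal G$. The *gain* of the channel is
$$\Delta_t=\log\int e^{\langle U_t,w\rangle-t|w|^2/2}\,\nu(dw).$$
On $\mathcal G_t$, the true law has density $e^{\Delta_t}$ with respect to the null law, under which $U$ is a Brownian motion independent of $\mathcal G$.

By Bayes' rule, an increment of $\ell$ in one variable is the gain of a channel. Its signal is $x^{\otimes d}$ or $x$, and $\mathcal G$ consists of everything observed so far. Independent randomness may be added to $\mathcal G$ without changing the gain.

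Let $m_t=\mathbb E[\theta\mid\mathcal G_t]$. Itô's formula gives the classical identity
$$\Delta_h=\int_0^h\langle m_t,\theta\rangle\,dt-\frac{A_h}2+M_h,\qquad A_h=\int_0^h|m_t|^2dt,\quad M_h=\int_0^h\langle m_t,dN_t\rangle.\tag{4}$$
See [VW] for pathwise identities of this kind.

**Lemma 2.1.** *Let $u>0$ and $\eta\in(0,1)$. Then $\Pr[\Delta_h\le-u]\le e^{-u}$. Moreover, with probability at least $1-2e^{-u}/\eta$,*
$$\Delta_{t'}\ge(1-\eta)\Delta_t-u-1\qquad\text{for all }t\le t'.$$

*Proof.* The process $e^{-\Delta_t}$ is a continuous positive martingale of mean one, which gives the first claim. For an integer $c\ge0$, optional stopping bounds by $e^{-u-\eta c}$ the probability that $\Delta$ reaches $c$ and later falls to $(1-\eta)c-u$. The sum over $c$ is at most $2e^{-u}/\eta$. Outside these events, take $c=\lfloor(\Delta_t)_+\rfloor$. ∎

The next lemma shows that a large gain produces a good estimator.

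**Lemma 2.2.** *There is a $\mathcal G_h$-measurable unit vector $v$ such that, for all $u>0$ and $\eta\in(0,1)$,*
$$\Pr\Big[\Delta_h>\frac{h\langle v,\theta\rangle_+^2}{2(1-\eta)}+u\Big]\le e^{-\eta u}.$$

*Proof.* Let $v$ be the direction of $\int_0^hm_t\,dt$, chosen arbitrarily if this vector is zero. The vector has length at most $\sqrt{hA_h}$. Since $\exp(\eta M_h-\eta^2A_h/2)$ has mean one, $M_h\le\eta A_h/2+u$ except with probability $e^{-\eta u}$. In that case (4) gives
$$\Delta_h\le\sqrt{hA_h}\,\langle v,\theta\rangle_+-(1-\eta)A_h/2+u.$$
Now maximize over $A_h$. ∎

Conversely, a good estimator forces a large gain afterwards. It matters that the estimator may be any tensor, and need not have rank one.

**Lemma 2.3.** *Let $V$ be a $\mathcal G$-measurable tensor of order $j\ge1$ with $|V|\le1$. For $a>0$ and $0<\eta\le1/10$,*
$$\Pr\Big[|\langle V,\theta^{\otimes j}\rangle|\ge a^{j/2},\ \ \Delta_h\le(1-4\eta)\frac{ha}2\Big]\le\eta^{-j}\exp\Big(-\frac{\eta^2ha}{16j^3}\Big).$$

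*Proof.* Write $A(w_1,\dots,w_i)$ for the contraction of the first $i$ indices of a tensor $A$. For fixed $A$, independent standard Gaussian vectors $\zeta_l$, $\tau>0$ and $\beta\in(0,1)$, we claim
$$\Pr\big[|A(\zeta_1,\dots,\zeta_i)|>\tau^i|A|\big]\le\beta^{-i/2}e^{-(1-\beta)i\tau^2/2}.\tag{5}$$
Assume $A\ne0$ and put $\chi_l=|A(\zeta_1,\dots,\zeta_l)|^2/|A(\zeta_1,\dots,\zeta_{l-1})|^2$. Given the earlier vectors, $\chi_l$ is a convex combination of squares of standard Gaussians. By Jensen's inequality, $e^{(1-\beta)\chi_l/2}$ has conditional mean at most $\beta^{-1/2}$. By the AM–GM inequality, the event in (5) implies $\sum_l\chi_l>i\tau^2$. Markov's inequality now gives (5).

We may assume that $V$ is symmetric. For each $1\le i\le j$, cut $[0,h]$ into $i$ equal intervals. Let $G^i_1,\dots,G^i_i$ be the increments of $U$ over these intervals, multiplied by $\sqrt{i/h}$. Consider the event
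$$E=\Big\{|V(G^i_1,\dots,G^i_i)|>\big((1-\eta)\sqrt{ha/i}\big)^i\text{ for some }1\le i\le j\Big\}.$$
By (5) with $\beta=\eta$, its null probability is at most $j\eta^{-j/2}e^{-(1-\eta)^3ha/2}$. Changing measure,
$$\Pr[E,\ \Delta_h\le(1-4\eta)ha/2]\le j\eta^{-j/2}e^{-\eta ha/2}.\tag{6}$$

Now condition on $(\mathcal G,\theta)$, and suppose $|\langle V,\theta^{\otimes j}\rangle|\ge a^{j/2}$. Let $\kappa=\max_{1\le i\le j}|V(\theta^{\otimes i})|^{1/i}\ge\sqrt a$, and fix a maximizing $i$. Put $\omega=\kappa\sqrt{h/i}$ and $\tau=\eta\omega/(2i)$.

Substitute $G^i_l=\sqrt{h/i}\,\theta+\zeta_l$ and expand $V(G^i_1,\dots,G^i_i)$. The term without noise has norm $\omega^i$. By the choice of $\kappa$, and by (5) with $\beta=1/2$, the term with noise in a nonempty set $I$ of positions has norm at most $\omega^{i-|I|}\tau^{|I|}$, except with probability $2^{|I|/2}e^{-\tau^2/4}$. These probabilities sum to at most
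$$3^j\exp\big(-\eta^2ha/(16j^3)\big).\tag{7}$$
Outside the exceptional events,
$$|V(G^i_1,\dots,G^i_i)|\ge2\omega^i-(\omega+\tau)^i\ge(2-e^{\eta/2})\,\omega^i>(1-\eta)\,\omega^i,$$
so $E$ occurs. Add (6) and (7), and use $j\eta^{-j/2}+3^j\le\eta^{-j}$. ∎

We record an asymptotic form of these lemmas. Consider a sequence of channels with $|\theta|=1$ and $h\to\infty$. With $v$ as in Lemma 2.2, and for any $\mathcal G$-measurable unit vectors $w$,
$$\langle w,\theta\rangle^2-o_P(1)\ \le\ \frac{2\Delta_h}{h}\ \le\ \langle v,\theta\rangle_+^2+o_P(1).\tag{8}$$
The upper bound is Lemma 2.2 with $u=\eta h$. For the lower bound, use Lemma 2.1, and Lemma 2.3 with $j=1$ at the finitely many levels $a=\eta,2\eta,\dots$ in $(0,1]$. In both cases let $\eta\to0$ last.

### 2.3 Main comparison theorem

For $b>0$ and $r\ge0$, define
$$B_b(r)=\frac12\max_{q\ge0}(rq-bq^d),\qquad S(b)=\sup_{r\ge0}\{\ell(0,r)-B_b(r)\}.$$
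The maximum is attained at $q=q(b,r)=(r/(db))^{1/(d-1)}$, and
$$B_b(r)=\frac{d-1}{2d}\,rq,\qquad\partial_rB_b(r)=\frac q2,\qquad\partial_bB_b(r)=-\frac{q^d}2.\tag{9}$$
Thus $S_n(\lambda)=S(n\lambda^2/2)$.

**Theorem 2.4.** *Let $n\ge1$ and $d\ge2$, and let $x$ have any distribution on $\mathbb R^n$. Let $s>0$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/3]$. With probability at least $1-\delta$,*
$$(1-\varepsilon)\,S\big((1-\varepsilon)s\big)-\mathcal E\ \le\ \ell(s,0)\ \le\ S\big((1+\varepsilon)s\big)+\mathcal E,\qquad\mathcal E=\Big(\frac{100d}{\varepsilon}\Big)^{13}\log\frac1\delta.$$

The error does not depend on $n$, $s$ or the prior. It is polynomial in $d$, so the theorem is also informative when the order grows with $n$. We have not optimized the exponent.

### 2.4 Proof idea: exchanging observations

Suppose the tensor observation has just gained at rate $a^d/2$. Lemma 2.2 gives a unit tensor whose correlation with $x^{\otimes d}$ is at least about $a^{d/2}$. Lemma 2.3 then shows that the vector observation will gain at rate at least about $a/2$. The same reasoning works in the other direction. The two statements form a finite difference version of
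$$2\partial_s\ell=(2\partial_r\ell)^d.$$
By (9), $B_{b-s}(r)$ solves this equation exactly, and we compare $\ell$ with it along a geometric grid. The probability that a step fails is exponentially small in the size of the gains involved. The union bound therefore converges over all scales, which is why the dimension does not appear.

## 3 Results for arbitrary priors

This section proves Theorem 1.1. Put $s=n\lambda^2/2$. For $0<\lambda_1<\lambda<\lambda_2$, Theorem 2.4 gives
$$\tfrac12S_n(\lambda_1)-O_P(1)\le\log L_n\le S_n(\lambda_2)+O_P(1).\tag{10}$$
Parts (a) and (b) follow at once from (10) and Section 2.1.

### 3.1 Weak recovery

Let $\lambda<\lambda'<\lambda_{\rm rec}$. By (10) at $\lambda$ and $\lambda'$, the tensor observation gains $o_P(n)$ between times $s$ and $n\lambda'^2/2$. The lower bound in (8), with $w=\hat x^{\otimes d}$, shows that $\langle x,\hat x\rangle=o_P(1)$ for every estimator.

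Let $\lambda>\lambda_{\rm rec}$. By (10), there is $c>0$ such that $\Pr[\ell(s,0)\ge cn]\ge c$ along a subsequence. The negative part of $\ell(s,0)$ has mean at most one, by Lemma 2.1. Take expectations in (4) for the tensor channel. For a posterior sample $\hat x$ we obtain
$$c^2n-1\le\mathbb E\,\ell(s,0)=\frac12\int_0^s\mathbb E|m_t|^2dt\le\frac s2\,\mathbb E|m_s|^2=\frac s2\,\mathbb E\langle x,\hat x\rangle^d.$$
This proves (c).

### 3.2 Weak detection

Part (d) is modelled on Shamov's theorem [Sha] that uniform integrability and convergence of covariance kernels in measure imply convergence of Gaussian multiplicative chaos. The following lemma plays the role of the factorization step in that work.

**Lemma 3.1.** *Let $\nu$ be a compactly supported probability measure on a Euclidean space, and let $a>0$. There is a symmetric matrix $V$ with $|V|\le1$, depending measurably on $\nu$, such that $D=\{w:\langle w,Vw\rangle<a\}$ satisfies*
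$$\iint_{D\times D}\langle w,w'\rangle^2\,\nu(dw)\,\nu(dw')\le4a^2.$$

*Proof.* Let $V$ be the unique minimizer of $a|V|^2+\int(a-\langle w,Vw\rangle)_+\,\nu(dw)$ over symmetric matrices. Comparison with the zero matrix gives $|V|\le1$. The matrix $\Sigma=\int_Dww^\top\nu(dw)$ is positive semidefinite, so the right derivative of the objective in the direction $\Sigma$ equals $2a\langle V,\Sigma\rangle-|\Sigma|^2$. This is nonnegative, whence $|\Sigma|\le2a$. The double integral equals $|\Sigma|^2$. ∎

By (a), weak detection cannot be impossible for $\lambda>\lambda_{\rm cont}$. So let $\lambda<\lambda_{\rm cont}$. Use the notation of Section 2.1 with $\theta=\sqrt s\,x^{\otimes d}$ and $U=Y_s/\sqrt s$. Then $L=L_n$ and $R=s\langle x,x'\rangle^d$.

*Suppose that $R\to0$ in probability.* Apply Lemma 3.1 to the posterior law of $\theta$. Fix $h>0$ with $\lambda\sqrt{1+h}<\lambda_{\rm cont}$. The process $Y_{st}/\sqrt s$ has signal $\theta$, and by (10) its gain over $t\in[1,1+h]$ is $O_P(1)$. Lemma 2.3 with $j=2$ shows that $\Pr[\theta\notin D]\to0$ as $a\to\infty$, uniformly in $n$. Since
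$$\Pr[\hat R>C]\le2\Pr[\theta\notin D]+4a^2/C^2,$$
we have $\sup_n\Pr[\hat R>C]\to0$ as $C\to\infty$. By (3) and $\mathbb E[1/L]=1$, for each fixed $C>0$,
$$\mathbb E\big[(L+L^{-1}-2)\,\mathbf 1_{\hat R\le C}\big]\le2\Pr[\hat R>C]+o(1).$$
Hence $L\to1$ in probability, and $\mathrm{TV}(P_n,Q_n)=\mathbb E(1-1/L)_+\to0$.

*Suppose that $\mathrm{TV}(P_n,Q_n)\to0$.* This is also the distance between the laws of $U$ and $\zeta$. Fix $a>0$ and apply Lemma 3.1 to the prior law of $\theta$, so that $V$ is deterministic. Gaussian integration gives
$$\frac{\mathbb E\,e^{-|VU|^2/2}}{\mathbb E\,e^{-|V\zeta|^2/2}}=\mathbb E\,e^{-\langle\theta,V^2(I+V^2)^{-1}\theta\rangle/2}\le\mathbb E\,e^{-|V\theta|^2/4}.$$
The denominator is at least $e^{-1/2}$, so the ratio tends to one and $|V\theta|=o_P(1)$. Consequently
$$\langle U,VU\rangle-\operatorname{tr}V=X+\langle\theta,V\theta\rangle+o_P(1),\qquad X=\langle\zeta,V\zeta\rangle-\operatorname{tr}V.$$
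The left side is within $o(1)$ of $X$ in total variation. The variable $X$ is independent of $\theta$, is centered, and has variance at most 2. Its characteristic function therefore has modulus at least $3/4$ on $[-1/2,1/2]$. It follows that the characteristic function of $\langle\theta,V\theta\rangle$ tends to one on this interval, so $\langle\theta,V\theta\rangle=o_P(1)$.

Thus $\Pr[\theta\in D]\to1$, and $\limsup_n\Pr[|R|>c]\le4a^2/c^2$ for every $c>0$. Letting $a\to0$ completes the proof of (d).

### 3.3 Locally subgaussian priors

Let $\lambda<\lambda_{\rm rec}$, and if $d=2$ assume also $\lambda<1/\sigma$. Choose $\sigma'>\sigma$ and $0<t_1\le t_0$ with $\lambda^2t_1^{d-2}<1/\sigma'^2$. For a posterior sample $\hat x$, (2) gives
$$\Pr[L_n>a]\le\Pr[|\langle x,\hat x\rangle|>t_1]+\frac1a\,\mathbb E\Big[e^{n\lambda^2t_1^{d-2}\langle x,x'\rangle^2/2}\,\mathbf 1_{|\langle x,x'\rangle|\le t_1}\Big].$$
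The first term tends to zero by (c). Integrating the subgaussian tail shows that the expectation is bounded. So $L_n=O_P(1)$, and $\lambda\le\lambda_{\rm cont}$ by (a).

The inequality $\lambda_{\rm cont}\le\lambda_{\rm rec}$ holds by definition. Finally, $\langle x,x'\rangle=O_P(n^{-1/2})$, so the overlap condition in (d) holds when $d\ge3$. This proves (e). ∎

## 4 Results from the rate function

### 4.1 The posterior overlap

Consider a sequence of channels with $|\theta|=1$ and no initial information, and put $\psi_n(t)=\Delta_{nt}/n$.

**Lemma 4.1.** *The sequence $\psi_n$ is tight for locally uniform convergence. Suppose $\psi_n\to\psi$ in law along a subsequence. Then $\psi$ is almost surely convex, with slopes in $[0,1/2]$. If $\psi$ is almost surely differentiable at $t>0$, and $\hat\theta$ is a posterior sample at time $nt$, then $(\psi_n,\langle\theta,\hat\theta\rangle)\to(\psi,2\psi'(t))$ in law.*

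*Proof.* In (4), the drift lies in $[-3/2,1/2]$ and $\mathbb EM_{nt}^2\le nt$. Doob's inequality gives tightness. By (8), the slopes of $\psi$ lie in $[0,1/2]$. Apply the upper bound in (8) on one interval, and the lower bound with $w=v$ on an adjacent later interval. This shows that the slopes are nondecreasing.

Take $h_n\to0$ slowly enough that $nh_n\to\infty$ and both difference quotients of $\psi_n$ at $t$ with step $h_n$ converge to $\psi'(t)$, jointly in law with $\psi_n$. Let $q_n$ be twice the backward quotient, truncated to $[0,1]$. By (8) on the two intervals, there is a $\mathcal G_{nt}$-measurable unit vector $v$ such that
$$\langle v,\theta\rangle=\sqrt{q_n}+o_P(1),\qquad\langle w,\theta\rangle\le|w|\sqrt{q_n}+o_P(1).$$
Here $w$ is any uniformly bounded vector computed from $\mathcal G_{nt}$ and independent randomness.

Given $\mathcal G_{nt}$, the vectors $\theta$ and $\hat\theta$ have the same law. So $\langle v,\hat\theta\rangle=\sqrt{q_n}+o_P(1)$ as well. For fixed $\gamma>0$, take $w=v\pm\gamma\hat\theta$ and use $|w|\le1\pm\gamma\langle v,\hat\theta\rangle+\gamma^2/2$. This gives $|\langle\theta,\hat\theta\rangle-q_n|\le\gamma/2+o_P(1)$, and $\gamma$ is arbitrary. ∎

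### 4.2 Conditioning on the length of the observation

The first inequality below is the noise conditioning bound of [PWB]. The second is obtained by conditioning also on the length of the observation.

**Lemma 4.2.** *In the setting of Lemma 4.1, let $f$ be continuous on $[0,1]$, and suppose $\limsup\frac1n\log\Pr[\langle\theta,\theta'\rangle\ge q]\le-f(q)$ for $q\in(0,1)$. Almost surely, at every $t>0$ where $q=2\psi'(t)$ exists and is positive,*
$$\psi(t)+f(q)\le\frac{tq}{1+q}.\tag{11}$$
*If $\theta$ takes values in $\mathbb R^n$, then also*
$$\psi(t)+f(q)\le\frac{tq}2+\phi_q\big(q\wedge t(1-q)\big).\tag{12}$$

*Proof.* Take $\kappa=0$ for (11), and any rational $\kappa\ge0$ for (12). Put
$$\xi=1-\frac{t(1-q)}{1+q},\qquad H_\kappa(t,q)=\frac{tq}{1+q}+\frac{\kappa\xi}2-\frac12\log(1+\kappa).$$
We show that $\psi(t)+f(q)\le H_\kappa(t,q)$.

Fix a $t$ at which $\psi$ is almost surely differentiable. The vector $G=U_{nt}/\sqrt{nt}$ equals $\sqrt{nt}\,\theta$ plus a standard Gaussian. Let $\Omega$ be the event that $\langle G,\theta\rangle$ and $\langle G,\hat\theta\rangle$ are both within $n^{1/4}$ of $\sqrt{nt}$. For (12), require also that $|G|^2\le n(1+t)+n^{3/4}$. Then $\Pr[\Omega]\to1$.

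We bound the right side of (2) on $\Omega$, for two fixed unit vectors $\theta,\theta'$ with overlap $q\ge0$. There are three factors.

- The exponential weight is $e^{nt+o(n)}$.
- The component of $G$ along $\theta+\theta'$ has square $2nt/(1+q)+o(n)$. This has null probability at most $e^{-nt/(1+q)+o(n)}$.
- For (12), the orthogonal component has squared length at most $n\xi+o(n)$. Under the null this is an independent event. By the Chernoff bound, its probability is at most $e^{\kappa n\xi/2+o(n)}(1+\kappa)^{-(n-1)/2}$.

Hence, for $0<\gamma<q_0\le1$ and $a\in\mathbb R$,
$$\Pr\big[\Omega,\ \psi_n(t)>a,\ |\langle\theta,\hat\theta\rangle-q_0|<\gamma\big]\le\exp\Big(n\Big[\max_{|q-q_0|\le\gamma}H_\kappa(t,q)-f(q_0-\gamma)-a\Big]+o(n)\Big).$$
If $a+f(q_0)>H_\kappa(t,q_0)$, this tends to zero for small $\gamma$. The pairs $(\psi(t),q)$ that violate the claimed inequality are covered by countably many such open sets. Lemma 4.1 and the portmanteau theorem therefore prove it at $t$.

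By Fubini's theorem, this applies on a countable dense set of $t$. The inequality extends to all points of differentiability, since the derivative of a convex function is continuous on the set where it exists.

Taking $\kappa=0$ gives (11). For (12), letting $\kappa\to\infty$ excludes $\xi\le0$. Letting $1+\kappa\to1/\xi$ then gives the bound
$$\frac t2+\frac12\log\xi=\frac{tq}2+\phi_q\big(t(1-q)\big).$$
This implies (12), since $\phi_q$ is maximal at $q$. ∎

### 4.3 Lower bound

*Proof of Theorem 1.2.* Pass to any subsequence along which $\ell(0,n\,\cdot)/n$ and $\ell(n\,\cdot,0)/n$ converge jointly in law, to $\psi$ and $F$ respectively.

By (4) and the maximal inequality for $e^{M-A/2}$, we have $\sup_r(\ell(0,r)-r)=O_P(1)$. Also $B_{nb}(nr)=nB_b(r)$, and $B_b$ grows faster than linearly. Hence $S(nb)/n$ converges, jointly with the two processes, to $\max_r\{\psi(r)-B_b(r)\}$. This limit is continuous in $b$, so Theorem 2.4 gives, almost surely,
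$$F(b)=\max_{r\ge0}\{\psi(r)-B_b(r)\}\qquad\text{for all }b>0.\tag{13}$$
It suffices to show that $F$ vanishes on $(0,(\lambda^*)^2/2)$ almost surely.

Fix an outcome for which it does not. There is then $b=\lambda^2/2$, with $\lambda<\lambda^*$, at which $F$ is positive and differentiable. Let $r>0$ be a maximizer in (13), and let $q=q(b,r)$, so that $r=dbq^{d-1}$.

The convex function $\psi$ is touched from above at $r$ by $F(b)+B_b$. So it is differentiable there, with $2\psi'(r)=q\in(0,1]$. Likewise, $F$ is touched from below at $b$ by $b'\mapsto\psi(r)-B_{b'}(r)$, so $2F'(b)=q^d$.

Apply (11) to the tensor channel with $f(u)=g_{\lambda^*}(u^{1/d})$, and (12) to the vector channel with $f=g_{\lambda^*}$. Since $\psi(r)=F(b)+(rq-bq^d)/2$, we get
$$F(b)+g_{\lambda^*}(q)\le\min\Big\{\frac{bq^d}{1+q^d},\ \frac{bq^d}2+\phi_q\big(q\wedge r(1-q)\big)\Big\}=g_\lambda(q)\le g_{\lambda^*}(q).$$
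This contradicts $F(b)>0$. ∎

### 4.4 Examples

**Spherical prior.** This prior is locally subgaussian and has rate $-\frac12\log(1-t^2)$ [PWB]. Since $\phi_t(u)\le\phi_t(t)=(t-\log(1+t))/2$, Theorem 1.2 applies with
$$(\lambda^*)^2=\inf_{0<t<1}\frac{-2\,(t+\log(1-t))}{t^d}.$$
In the present normalization, this is the exact threshold found in [JLM].

**Sparse Rademacher prior.** Let $d\ge3$. Let $x$ have exactly $pn$ nonzero entries, with uniformly random support and independent uniform values $\pm1/\sqrt{pn}$. Conditioning on the supports and applying Hoeffding's inequality shows that the prior is locally subgaussian.

Let $\pi$ give mass $p/2$ to each of $\pm1/\sqrt p$ and mass $1-p$ to zero. The law of $\sqrt n\,x$ is $\pi^{\otimes n}$ conditioned on an event of probability at least $1/(n+1)$. If $\ell^\otimes$ is defined with the product prior, then $\ell\le\ell^\otimes+\log(n+1)$ and $\mathbb E\,e^{\ell^\otimes-\ell}=1$. The law of large numbers for $\ell^\otimes$ therefore gives
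$$\frac{\ell(0,nr)}n\to\psi_\pi(r)=\mathbb E\log\int e^{\sqrt r\,\zeta w+rXw-rw^2/2}\,\pi(dw)$$
in probability, where $X\sim\pi$ and $\zeta\sim\mathcal N(0,1)$ are independent. As in Section 4.3, $S(nb)/n\to\max_r\{\psi_\pi(r)-B_b(r)\}$. This limit is deterministic, so $\lambda_{\rm cont}\le\lambda_{\rm det}\le\lambda_{\rm rec}$. By Theorem 1.1(e), all three equal
$$\sup\Big\{\lambda:\ \psi_\pi\Big(\frac{\lambda^2d}2q^{d-1}\Big)\le\frac{\lambda^2}4(d-1)q^d\ \text{ for all }q\ge0\Big\}.$$
This is the threshold of the i.i.d. variant, as anticipated in [PWB].

**Detection before recovery.** Let $d=3$, $k=\lceil\sqrt n\rceil$ and $a=(k/n)^{1/3}$. Take $x=(\sqrt a\,u,\sqrt{1-a}\,w)$, where $u$ is uniform on $\{\pm k^{-1/2}\}^k$ and $w$ is an independent uniform unit vector in $\mathbb R^{n-k}$.

The leading $k\times k\times k$ block of $\sqrt{n/k}\,T$ is a Rademacher-spiked tensor in dimension $k$ with the same $\lambda$. By [PWB], strong detection is possible there for $\lambda>2\sqrt{\log2}$. On the other hand $a\to0$, so the prior has the spherical rate function. Thus
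$$\lambda_{\rm det}\le2\sqrt{\log2}<1.67,\qquad\lambda_{\rm rec}>1.70.$$

## 5 Proof of Theorem 2.4

### 5.1 Overview

It suffices to treat compactly supported priors. Indeed, condition a general prior on balls of growing radius. Up to additive constants tending to zero, the resulting log-likelihood ratios increase to $\ell$, so their suprema $S(b)$ converge too. The inequalities pass to the limit because $\mathcal E$ does not depend on the prior.

For a compactly supported prior, there is an almost surely finite $C$ with
$$|\ell(s',r)|\le C(1+r)\qquad\text{for all }s'\le2s,\ r\ge0.\tag{14}$$
In particular, the maxima below are attained. Set
$$\eta=\frac{\varepsilon}{100d},\qquad\gamma=6d\eta=0.06\,\varepsilon,\qquad K=\eta^{-10}\log\frac1\delta,$$
so that $\mathcal E=K/\eta^3$. We will use the elementary inequalities
$$(1+\gamma)(1+\eta)^4\le1+\frac\varepsilon4,\qquad(1+\eta)^4\le(1-\gamma)\Big(1+\frac\varepsilon4\Big),\qquad\frac{2e^{-K}}\eta\le\frac\delta5.\tag{15}$$

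### 5.2 One step

**Proposition 5.1.** *Fix $h,k,a>0$ and a point $(t,r)$, with $t\ge k$ in (U) and $r\ge h$ in (L). Each of the following implications fails with probability at most $2\eta^{-d}\exp(-\eta^5\min(ha,ka^d))$:*
$$\ell(t,r+h)-\ell(t,r)\le\frac{ha}2\ \Longrightarrow\ \ell(t,r)-\ell(t-k,r)\le(1+\gamma)\frac{ka^d}2,\tag{U}$$
$$\ell(t,r)-\ell(t,r-h)\ge\frac{ha}2\ \Longrightarrow\ \ell(t+k,r)-\ell(t,r)\ge(1-\gamma)\frac{ka^d}2.\tag{L}$$

*Proof.* For (U), apply Lemma 2.2 to the tensor channel from $(t-k,r)$ to $(t,r)$. It gives a unit tensor $V$, known at $(t,r)$, such that
$$\ell(t,r)-\ell(t-k,r)\le\frac{k\langle V,x^{\otimes d}\rangle^2}{2(1-\eta)}+\frac{\eta ka^d}2$$
except with probability $e^{-\eta^2ka^d/2}$.

Next apply Lemma 2.3 to the vector channel from $(t,r)$ to $(t,r+h)$, with $j=d$ and level $a/(1-4\eta)$. Except with probability $\eta^{-d}e^{-\eta^2ha/(16d^3)}$, the premise of (U) forces $\langle V,x^{\otimes d}\rangle^2\le a^d(1-4\eta)^{-d}$. The conclusion follows, since $(1-4\eta)^{-d}(1-\eta)^{-1}+\eta\le1+\gamma$.

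For (L), apply Lemma 2.2 to the vector channel from $(t,r-h)$ to $(t,r)$, with $u=\eta ha/2$. It gives a unit vector $v$ known at $(t,r)$. Except with probability $e^{-\eta^2ha/2}$, the premise of (L) forces $\langle v,x\rangle\ge(1-\eta)\sqrt a$.

Now apply Lemma 2.3 to the tensor channel from $(t,r)$ to $(t+k,r)$. Take $j=1$, $V=v^{\otimes d}$ and level $(1-\eta)^{2d}a^d\ge a^d/2$. Except with further probability $\eta^{-1}e^{-\eta^2ka^d/32}$, the gain is at least $(1-4\eta)(1-\eta)^{2d}ka^d/2\ge(1-\gamma)ka^d/2$.

The stated probabilities follow from $32\le16d^3\le\eta^{-3}$. ∎

### 5.3 The grid

Fix $b_0>0$ and $c\ge8/9$, to be chosen separately for the two bounds. Choose $\rho_0$ with $\rho_0\,q(b_0,\rho_0)=K$. For integers $i,j\ge0$, let
$$\rho_i=\rho_0(1+\eta)^i,\qquad r_i=\rho_i-\rho_0,\qquad h_i=r_{i+1}-r_i=\eta\rho_i,$$
$$b_j=b_0(1+\eta)^{-j},\qquad s_j=c(b_0-b_j),\qquad k_j=s_{j+1}-s_j=c\eta b_{j+1}.$$
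The number $q(b_j,\rho_i)$ depends only on $i+j$; call it $q_{i+j}$. Then $q_m=q_0(1+\eta)^{m/(d-1)}$, and so $q_{m+2}^d\le(1+\eta)^4q_m^d$.

Write $B_{i,j}=B_{b_j}(\rho_i)$. By (9),
$$\frac{h_i}2q_{i+j}\le B_{i+1,j}-B_{i,j}\le\frac{h_i}2q_{i+j+1},\qquad\frac{k_j}{2c}q_{i+j}^d\le B_{i,j+1}-B_{i,j}\le\frac{k_j}{2c}q_{i+j+1}^d.\tag{16}$$

In each bound we use Proposition 5.1 once for every pair $(i,j)$, with $h=h_i$, $k=k_j$ and a deterministic $a\ge q_{i+j}$. We have
$$\rho_iq_{i+j}=d\,b_jq_{i+j}^d\ge K(1+\eta)^{(i+j)/(d-1)}\ge K\big(1+\eta^2(i+j)\big),$$
and both $h_ia$ and $k_ja^d$ are at least $\eta^2\rho_iq_{i+j}$. The total failure probability is therefore at most
$$\sum_{i,j\ge0}2\eta^{-d}e^{-\eta^7K-\eta^9K(i+j)}\le6\eta^{-d}\,\delta^{\eta^{-3}}\le\frac\delta5.\tag{17}$$
Outside this event the implications hold simultaneously, so they may be applied at random indices.

### 5.4 Upper bound

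Take $b_0=(1+\varepsilon)s$ and $c=1/(1+\varepsilon/4)$. Assume that (U) holds at $(s_{j+1},r_i)$ with $a=q_{i+j+2}$, for all $i,j$. Define
$$\Phi_j=\max_{i\ge0}\{\ell(s_j,r_i)-B_{i,j}\}.$$
Let $i$ attain $\Phi_{j+1}$. Comparing with $i+1$ and using (16),
$$\ell(s_{j+1},r_{i+1})-\ell(s_{j+1},r_i)\le\frac{h_i}2q_{i+j+2}.$$
By (U), (15) and (16),
$$\ell(s_{j+1},r_i)-\ell(s_j,r_i)\le(1+\gamma)\frac{k_j}2q_{i+j+2}^d\le\frac{k_j}{2c}q_{i+j}^d\le B_{i,j+1}-B_{i,j}.$$
Thus $\Phi_{j+1}\le\Phi_j$. Also $\Phi_0\le S(b_0)$, because $\rho_i\ge r_i$.

Since $cb_0>s$, there is a first index $J$ with $s_J\ge s$. Then $b_{J-1}>3\varepsilon s/4$, so $b_0/b_J\le3/\varepsilon$ and $B_{0,J}\le3K/(2\varepsilon)$. By Lemma 2.1, except with further probability $\delta/5$,
$$\ell(s,0)\le\ell(s_J,0)+K\le\Phi_J+B_{0,J}+K\le S\big((1+\varepsilon)s\big)+\mathcal E.$$

### 5.5 Lower bound

Take $b_0=(1-\varepsilon/2)s$ and $c=1+\varepsilon/4$, so that $s_j<s$ for every $j$. Assume that (L) holds at $(s_j,r_{i+1})$ with $a=q_{i+j}$, for all $i,j$. Assume also that the second conclusion of Lemma 2.1 holds with $u=K$ for both $\ell(\cdot,0)$ and $\ell(0,\cdot)$. By (15) and (17), these assumptions fail with probability at most $3\delta/5$. Now define
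$$\Phi_j=\max_{i\ge0}\{\ell(s_j,r_i)-B_{i,j}+B_{0,j}\}.$$

Suppose $\Phi_j$ is attained at an index $i+1\ge1$. Comparison with $i$ gives $\ell(s_j,r_{i+1})-\ell(s_j,r_i)\ge h_iq_{i+j}/2$. By (L), (15) and (16),
$$\ell(s_{j+1},r_{i+1})-\ell(s_j,r_{i+1})\ge(1-\gamma)\frac{k_j}2q_{i+j}^d\ge\frac{k_j}{2c}q_{i+j+2}^d\ge B_{i+1,j+1}-B_{i+1,j}.$$
Since $B_{0,j+1}\ge B_{0,j}$, it follows that $\Phi_{j+1}\ge\Phi_j$.

We have $B_{i,j}-B_{0,j}\ge r_iq_j/2$ and $q_j\to\infty$. By (14), there is therefore a first $j$ for which $\Phi_j$ is attained at $i=0$. For this $j$ we have $\ell(s_j,0)=\Phi_j\ge\Phi_0$, and so
$$\ell(s,0)\ge(1-\eta)\Phi_0-K-1.\tag{18}$$

It remains to compare $\Phi_0$ with $S((1-\varepsilon)s)$. Given $r\ge0$, take the least $i$ with $r_i\ge r$. Then $\rho_i\le(1+\eta)(r+\rho_0)$. Recall that $B_b(r)$ is proportional to $r^{d/(d-1)}b^{-1/(d-1)}$. There are two cases.

- If $r\ge\rho_0/\eta$, then $\rho_i\le(1+\eta)^2r$, and $B_{i,0}\le e^{4\eta-\varepsilon/(2d)}B_{(1-\varepsilon)s}(r)\le(1-\eta)B_{(1-\varepsilon)s}(r)$.
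- If $r<\rho_0/\eta$, then $\rho_i\le2\rho_0/\eta$, and $B_{i,0}\le2K/\eta^2$.

In both cases,
$$\Phi_0\ge\ell(0,r_i)-B_{i,0}\ge(1-\eta)\big[\ell(0,r)-B_{(1-\varepsilon)s}(r)\big]-K-1-2K/\eta^2.$$
Take the supremum over $r$ and substitute in (18). Since $S\ge0$,
$$\ell(s,0)\ge(1-\eta)^2S\big((1-\varepsilon)s\big)-2K-2-2K/\eta^2\ge(1-\varepsilon)S\big((1-\varepsilon)s\big)-\mathcal E.$$
The upper and lower bounds together fail with probability at most $2\delta/5+3\delta/5=\delta$. ∎
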